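\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lpr}{\underline{u}_{\mathrm{pr}}}
\newcommand{\upr}{\overline{u}_{\mathrm{pr}}}
\newcommand{\lgr}{\underline{u}_{\mathrm{gr}}}
\newcommand{\ugr}{\overline{u}_{\mathrm{gr}}}
\newcommand{\llim}{\underline{u}_{\mathrm{lim}}}
\newcommand{\ulim}{\overline{u}_{\mathrm{lim}}}
\newcommand{\cm}{\underline{c}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}

\title{Limits of Multi-Discounted Games on Concurrent Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
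We study finite zero-sum stochastic games with simultaneous moves whose state-dependent discount factors tend to $1$ together, at polynomial rates given by priorities. For every choice of priorities, a renormalized limit of the discounted values is the value of an explicit undiscounted game, the graded mean-payoff game. If the priorities satisfy no integer relation with coefficients below an explicit bound, then no renormalization is needed, and there are Blackwell $\varepsilon$-optimal strategies that are also $\varepsilon$-optimal in the limit game. If the ratios of consecutive priorities exceed an explicit index of the arena, the same holds with the priority mean-payoff game as the limit. This index cannot be lowered in general. It equals $1$ for perfect information arenas, where we recover the theorem of Gimbert and Zielonka.
\end{abstract}

\section{Introduction}

A discounted game played by very patient players resembles an undiscounted one. For finite stochastic games with a single discount factor this was made precise by Bewley and Kohlberg~\cite{BK}, who proved that the discounted values converge, and by Mertens and Neyman~\cite{MN}, who identified the limit as the value of the mean-payoff game. Moreover, one strategy is $\varepsilon$-optimal both for the mean payoff and for all discount factors close to $1$. This extends, up to $\varepsilon$, what Blackwell~\cite{Bl} had found for one player.

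Suppose now that the discount factor depends on the state and that
\[
1-\lambda_t(s)\sim w(s)(1-t)^{\pi(s)}\qquad (t\uparrow 1),
\]
where $w(s)$ is called the weight and $\pi(s)$ the priority of $s$. Gimbert and Zielonka~\cite{GZ} determined the limit for perfect information games and rational functions $\lambda_t(s)$. It is the priority mean-payoff game, a common generalization of parity and mean-payoff games. The values converge, and deterministic memoryless Blackwell optimal strategies remain optimal in the limit.

What is the limit when the players move simultaneously?

Earlier work on such concurrent games concerns the \emph{iterated} limit, where the discount factors go to $1$ one at a time. De Alfaro, Henzinger and Majumdar~\cite{dAHM} obtained parity games in this way. Asadi, Chatterjee, Saona and Svoboda~\cite{ACSS} treated arbitrary rewards. They approximate the iterated limit by one discounted game in which each stopping probability is a high power of the preceding one, and they mention the link with priority mean-payoff games as known for subclasses of concurrent games. Recent advances concern the computation of concurrent mean-payoff and parity values~\cite{ACIT}, and Blackwell thresholds for perfect information games with one discount factor~\cite{GGK,AGGK}.

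This paper treats the \emph{simultaneous} limit on all finite concurrent arenas. Here the numerical values of the priorities matter, not only their order, and the answer has three parts. It involves the index
\[
K=\prod_{s}\min(|A(s)|,|B(s)|),
\]
where $A(s)$ and $B(s)$ are the actions of the two players in state $s$.

The first part needs no assumption on the priorities. We introduce the graded mean payoff, which depends only on the rewards, weights and priorities seen along the play. Its value is the \emph{renormalized limit} of the discounted values: multiply all stopping probabilities $1-\lambda_t(s)$ by $\theta$, let $t\uparrow1$, and then let $\theta\downarrow0$. Some such correction is unavoidable, since we show that no prefix-independent payoff of this kind represents the plain limit on all arenas.

The second part assumes that the distinct priorities satisfy no nontrivial integer relation with coefficients bounded by $K$ times the number of states. Then the two limits agree. Each player also has a strategy that is $\varepsilon$-optimal both in the graded game and in all discounted games with $t$ close to $1$.

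The third part assumes instead that the ratio of any two consecutive priorities exceeds $K$. Then the same conclusions hold, and they extend to the priority mean-payoff game. In addition, every memoryless Blackwell $\varepsilon$-optimal strategy, $\varepsilon\geq0$, is $\varepsilon$-optimal in that game. Perfect information means exactly $K=1$, so the assumption is then empty and we obtain the main theorem of~\cite{GZ}. For each $K\geq2$ there is an arena where, at ratio exactly $K$, the values converge to a different limit and Blackwell $\varepsilon$-optimal strategies do not exist for small $\varepsilon$.

The proofs build on two known tools, the determinant method of Attia and Oliu-Barton~\cite{AO1,AO2} and the counter strategy of Mertens and Neyman. To the first we add an argument that makes convergence rates uniform in the rewards, which yields the threshold $K$. In the second we use counters with moving lower barriers, driven by a clock that is read off the play.

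Sections~\ref{sec:games} and~\ref{sec:disc} present concurrent and discounted games. Section~\ref{sec:blackwell} studies the limits of discounted values, and Section~\ref{sec:payoffs} defines the undiscounted payoffs. The main result, Theorem~\ref{th:main}, is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} gives the counterexamples.

\section{Stochastic Games with Simultaneous Moves}
\label{sec:games}

\paragraph{Notation.} We write $\norm{\cdot}$ for the maximum norm. The letter $C$ denotes positive constants that depend only on the arena and its rewards, weights and priorities. They may change from line to line.

\subsection{Games and Arenas}

An \emph{arena} consists of a finite set $S$ of states, nonempty finite sets $A(s)$ and $B(s)$ of actions for each $s\in S$, and probability distributions $\delta(s,a,b)$ on $S$. At stage $n$, in state $s_n$, player Max selects $a_n\in A(s_n)$ and player Min independently selects $b_n\in B(s_n)$. Then $s_{n+1}$ is drawn according to $\delta(s_n,a_n,b_n)$. The arena has \emph{perfect information} if in every state one of the players has a single action.

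A \emph{payoff} $u$ is a bounded measurable function of the play $s_0a_0b_0s_1\ldots$, paid by Min to Max. It is \emph{prefix-independent} if deleting finitely many initial stages does not change it.

\subsection{Strategies and values}

A \emph{strategy} assigns a mixed action to each finite play. It is \emph{memoryless} if this mixed action depends only on the last state. Strategies $\sigma$ of Max and $\tau$ of Min, with an initial state $s$, define an expectation $\EE^{\sigma,\tau}_s$. The \emph{value} is
\[
\val_s(u)=\sup_\sigma\inf_\tau\EE_s^{\sigma,\tau}[u]=\inf_\tau\sup_\sigma\EE_s^{\sigma,\tau}[u],
\]
the equality being Martin's theorem~\cite{Ma}. We write $\val(u)$ for the vector of values. A strategy $\sigma$ is \emph{$\varepsilon$-optimal} if $\EE_s^{\sigma,\tau}[u]\geq\val_s(u)-\varepsilon$ for all $s$ and $\tau$. The definition for Min is dual.

\subsection{Matrix games}

Below, $\adj$ is the adjugate matrix and $\mathbf 1$ is a column of ones.

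\begin{theorem}[Shapley and Snow~\cite{SS}]
\label{th:ss}
Every real matrix $E$ has a square submatrix $\hat E$, called a kernel, such that $c=\mathbf 1^\top\adj(\hat E)\mathbf 1\neq0$ and $\val E=\val\hat E=\det(\hat E)/c$. The vectors $\hat\sigma^\top=\mathbf 1^\top\adj(\hat E)/c$ and $\hat\tau=\adj(\hat E)\mathbf 1/c$ are optimal mixed actions.
\end{theorem}

\section{Discounted Games}
\label{sec:disc}

Let $r:S\to\RR$ be a reward mapping and $\lambda:S\to[0,1)$ a discount mapping. We call $x=1-\lambda$ the vector of \emph{stopping probabilities}. The discounted payoff is
\begin{equation}
\label{eq:disc}
u_\lambda=\sum_{i\geq0}\mu_i\,r(s_i),\qquad\text{where }\ \Lambda_i=\prod_{j<i}\lambda(s_j),\quad \mu_i=\Lambda_i\,x(s_i)=\Lambda_i-\Lambda_{i+1}.
\end{equation}
It is the expected last reward when the play is stopped, at each visit to a state $s$, with probability $x(s)$. Put $v(x,r)=\val(u_{1-x})$. The map $r\mapsto v(x,r)$ is $1$-Lipschitz and positively homogeneous, and $\norm{v(x,r)}\leq\norm r$.

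For $f\in\RR^S$, let $E_s(f)$ be the $A(s)\times B(s)$ matrix with entries $\sum_{s'}\delta(s,a,b)(s')f(s')$.

\begin{theorem}[Shapley~\cite{Sh}]
The vector $v(x,r)$ is the unique solution of
\begin{equation}
\label{eq:shapley}
v(s)=x(s)r(s)+(1-x(s))\val E_s(v),\qquad s\in S.
\end{equation}
A memoryless strategy that plays optimally in every matrix $E_s(v)$ is optimal.
\end{theorem}

We need two ways of comparing discounted games. The first is a simple relative perturbation bound in the spirit of~\cite{So}.

\begin{lemma}
\label{lem:coupling}
If $\min(x(s),x'(s))\geq(1-\rho)\max(x(s),x'(s))$ for all $s$, then $|u_{1-x}-u_{1-x'}|\leq2\rho\norm r$ on every play.
\end{lemma}

\begin{proof}
Fix a play and independent uniform variables $\xi_i\in[0,1]$. Stop the two games at the first $i$ with $\xi_i\leq x(s_i)$ and $\xi_i\leq x'(s_i)$, respectively. At the first stage where one of them stops, both stop with conditional probability at least $1-\rho$.
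\end{proof}

\begin{lemma}
\label{lem:freeze}
Suppose that $x$ and $x'$ agree on a nonempty set $F\subseteq S$. Let $\bar x$ and $\bar x'$ be obtained by changing their values on $F$ to $1$. Then
\[
\norm{v(x,r)-v(x',r)}\leq\frac1{\min_F x}\ \sup_{\norm{f}\leq\norm r}\norm{v(\bar x,f)-v(\bar x',f)}.
\]
\end{lemma}

\begin{proof}
Let $v=v(x,r)$ and $v'=v(x',r)$. Let $f$ and $f'$ equal $v$ and $v'$ on $F$, and equal $r$ elsewhere. By uniqueness in \eqref{eq:shapley}, $v=v(\bar x,f)$ and $v'=v(\bar x',f')$. Hence
\[
\norm{v-v'}\leq\norm{v(\bar x,f)-v(\bar x',f)}+\norm{f-f'}.
\]
Equation \eqref{eq:shapley} on $F$ gives $\norm{f-f'}\leq(1-\min_Fx)\norm{v-v'}$, and the claim follows.
\end{proof}

\section{Blackwell optimality and limits of values}
\label{sec:blackwell}

\subsection{Discount parametrizations}

A \emph{discount parametrization} is a family of discount mappings $\lambda_t$, for $t<1$ close to $1$, such that $1-\lambda_t(s)\sim w(s)(1-t)^{\pi(s)}$ with real $w(s)>0$ and $\pi(s)>0$. It is \emph{canonical} if equality holds. The rational parametrizations of~\cite{GZ} are of this form, with integer priorities.

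A strategy is \emph{Blackwell $\varepsilon$-optimal} if it is $\varepsilon$-optimal for $u_{\lambda_t}$ for all $t$ sufficiently close to $1$. The limits that interest us are
\begin{equation}
\label{eq:limits}
v^\theta=\lim_{t\uparrow1}\ v\bigl(\theta(1-\lambda_t),r\bigr)\quad(0<\theta\leq1),\qquad v^0=\lim_{\theta\downarrow0}v^\theta.
\end{equation}
Thus $v^1=\lim_{t\uparrow1}\val(u_{\lambda_t})$ is the plain limit and $v^0$ is the renormalized limit.

Let $\pi_1<\dots<\pi_d$ be the distinct priorities. The states of priority $\pi_k$ form the set $S_k$ and are said to have \emph{level} $\ell(s)=k$. Put
\[
K_k=\prod_{s:\ \ell(s)\geq k}\min(|A(s)|,|B(s)|),\qquad K=K_1.
\]

\begin{definition}
The priorities are \emph{separated} if $\pi_k>K_k\pi_{k-1}$ for $2\leq k\leq d$. A \emph{resonance} is a nonzero vector $n\in\mathbb Z^d$ such that $|n_k|\leq K|S_k|$ for all $k$ and $\sum_kn_k\pi_k=0$. It is \emph{balanced} if $\sum_kn_k=0$. The priorities are \emph{non-resonant} if there is no resonance.
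\end{definition}

We make three normalizations. An affine change of rewards gives $r\in[0,1]^S$. By Lemma~\ref{lem:coupling}, passing to the canonical parametrization changes the discounted payoffs by $o(1)$ uniformly over plays, so we work with the canonical one. Finally, replacing $w(s)$ by $c^{\pi(s)}w(s)$ and $1-t$ by $h=(1-t)/c$, with $c>0$ small, gives $w\leq1$.

For $z\in(0,1]^d$, let $V(z)$ be the vector of values for the stopping probabilities $w(s)z_{\ell(s)}$. With $h^\pi=(h^{\pi_1},\dots,h^{\pi_d})$ we then have $v^\theta=\lim_{h\downarrow0}V(\theta h^\pi)$.

\subsection{Convergence of values}

\begin{theorem}
\label{th:limits}
\begin{enumerate}[(1)]
\item The limits \eqref{eq:limits} exist. There are $\beta,L,\theta_0>0$ such that, for $0<\theta\leq\theta_0$ and $0<h\leq1$,
\[
\norm{V(\theta h^\pi)-v^\theta}\leq Ch^\beta\theta^{-L},\qquad\norm{v^\theta-v^0}\leq C\theta^{1/K}.
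\]
If every resonance is balanced, then $v^0=v^1$.
\item If the priorities are non-resonant, there are $\alpha\in(0,\frac14)$ and $\beta>0$ such that $\norm{V(z)-v^1}\leq Ch^\beta$ for all $h\in(0,1]$ and all $z$ in the box $Z(h)=\prod_k[h^{(1+2\alpha)\pi_k},h^{(1-2\alpha)\pi_k}]$.
\item Put $V_d=V$. The limits $V_{k-1}(z_1,\dots,z_{k-1})=\lim_{z_k\downarrow0}V_k(z_1,\dots,z_k)$ exist for $k=d,\dots,1$. If $1=z_0\geq z_1\geq\dots\geq z_d>0$, then
\[
\norm{V(z)-V_{k-1}(z_1,\dots,z_{k-1})}\leq C\sum_{j=k}^d\frac{z_j^{1/K_j}}{z_{j-1}}.
\]
\end{enumerate}
\end{theorem}

For one discount factor, the rate $1/K$ is due to Attia and Oliu-Barton~\cite{AO2}. The next two lemmas follow their method~\cite{AO1,AO2}, whose determinant formula was extended to several discount factors in~\cite{ACSS}. We give the proofs because we need to treat the rewards as variables.

\begin{lemma}
\label{lem:poly}
Fix a level $k$ and a state $s$. For $z=(z_k,\dots,z_d)\in(0,1]^{d-k+1}$, let $x_z(s')$ be $1$ if $\ell(s')<k$ and $w(s')z_{\ell(s')}$ otherwise. There is a finite set $\mathcal P$ of nonzero polynomials $P(z,r,\zeta)$ such that:
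\begin{itemize}
\item each $P$ is homogeneous of degree at most $K_k$ in $(r,\zeta)$, and has degree at most $K_k|S_j|$ in $z_j$;
\item for every $z$ and every $r\in\RR^S$ there is $P\in\mathcal P$ such that $P(z,r,\cdot)$ is not identically zero and vanishes at $v(x_z,r)(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $z$ and $r$, and put $v=v(x_z,r)$. In each state $s'$ of level at least $k$, keep only the actions of a kernel of $E_{s'}(v)$. In the other states keep one action per player. The vector $v$ still solves \eqref{eq:shapley}, so it is the value of the reduced game. There each player has at most $K_k$ deterministic memoryless strategies.

For memoryless strategies $\sigma,\tau$ of the reduced game, let $Q$ be their transition matrix with row $s'$ multiplied by $1-x_z(s')$. Its spectral radius is below $1$, so $D(\sigma,\tau)=\det(I-Q)>0$. Define $D_s(\sigma,\tau)$ by replacing column $s$ of $I-Q$ with $(x_z(s')r(s'))_{s'}$. By Cramer's rule the expected payoff from $s$ is $D_s/D$. Consider the matrix
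\[
\Delta(\zeta)=\bigl[D_s(i,j)-\zeta D(i,j)\bigr]_{i,j},
\]
indexed by the deterministic memoryless strategies of the two players.

Let $\sigma$ be optimal and memoryless, and draw $i$ from the product of the distributions $\sigma(s')$. Determinants are multilinear in the rows, so the expected entry of $\Delta(v(s))$ in column $j$ is $D_s(\sigma,j)-v(s)D(\sigma,j)\geq0$. With the dual argument for Min this gives $\val\Delta(v(s))=0$.

Choose the rows and columns of a kernel of $\Delta(v(s))$. Let $\hat\Delta$ and $\hat D$ be the corresponding submatrices of $\Delta$ and $[D(i,j)]$, and let $P=\det\hat\Delta$, regarded as a polynomial in $(z,r,\zeta)$. The entries of $\hat\Delta$ are linear in $(r,\zeta)$ and of degree at most $|S_j|$ in $z_j$, which gives the degree bounds.

At the chosen point, Theorem~\ref{th:ss} gives $P=0$ and $\adj\hat\Delta\neq0$. So $\adj\hat\Delta$ has rank one and equals $c\,\hat\tau\hat\sigma^\top$. By Jacobi's formula, $\partial_\zeta P=-c\,\hat\sigma^\top\hat D\hat\tau\neq0$ at that point. Only finitely many choices of actions, rows and columns are possible.
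\end{proof}

\begin{lemma}
\label{lem:roots}
Let $f$ be a continuous map from a connected space to $[-4,4]$, and let $\mathcal Q$ be a finite set of monic polynomials of degree at most $m$, where $m\geq1$. Suppose that at each point $y$ some $Q\in\mathcal Q$ satisfies $|Q(f(y))|\leq\rho$. Then the image of $f$ is an interval of length at most $8m|\mathcal Q|\rho^{1/m}$.
\end{lemma}

\begin{proof}
We may assume $\rho<1$. Factoring $Q$ over the complex numbers shows that $f(y)$ is within $\rho^{1/m}$ of a root. So the image, which is an interval, is covered by at most $m|\mathcal Q|$ intervals of length $2\rho^{1/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
For (1) and (2), fix $s$ and use Lemma~\ref{lem:poly} with $k=1$ and the given rewards. Note that $V$ is continuous, by Lemma~\ref{lem:coupling}.

\medskip\noindent(1) Expand $P(\theta h^\pi,r,\zeta)=\sum_eh^eQ_e(\theta,\zeta)$, a finite sum over distinct real exponents. Discard $P$ if all $Q_e$ are zero, since the lemma never selects such a $P$ at a point $\theta h^\pi$. Otherwise let $Q$ be the nonzero $Q_e$ with least $e$. There is $\beta'>0$ such that, for all $\theta,h\in(0,1]$, one of these finitely many $Q$ satisfies
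\begin{equation}
\label{eq:Q}
\bigl|Q\bigl(\theta,V(\theta h^\pi)(s)\bigr)\bigr|\leq Ch^{\beta'}.
\end{equation}
The leading coefficient of $Q$ in $\zeta$ is a nonzero polynomial in $\theta$. For suitable $L'$ and $\theta_0$, its absolute value is at least $\theta^{L'}$ when $\theta\leq\theta_0$. For such $\theta$, Lemma~\ref{lem:roots} on the interval $(0,h]$ bounds the oscillation of the value by $C(h^{\beta'}\theta^{-L'})^{1/K}$. This gives the existence of $v^\theta$ and the first estimate. For $\theta>\theta_0$, the same argument gives existence if we substitute the value of $\theta$ before expanding.

By Lemma~\ref{lem:coupling}, $v^\theta$ is continuous on $(0,1]$. By \eqref{eq:Q}, some $Q$ vanishes at $(\theta,v^\theta(s))$. If $R(\zeta)$ is the nonzero coefficient of lowest order of $Q$ in $\theta$, then $|R(v^\theta(s))|\leq C\theta$. Lemma~\ref{lem:roots} gives the existence of $v^0$ and the second estimate.

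If every resonance is balanced, all monomials in $z$ that contribute to one $Q_e$ have the same total degree. Then $Q$ is a power of $\theta$ times $R$. So the continuous function $v^\theta(s)$ takes finitely many values, and it is constant.

\medskip\noindent(2) Expand $P(z,r,\zeta)=\sum_mz^mP_m(\zeta)$ over multi-indices with $P_m\neq0$, and discard $P$ if there are none. By non-resonance the numbers $\sum_km_k\pi_k$ are distinct. Let $m^*$ give the least one. For small $\alpha$ there is $\beta'>0$ such that $z^{m-m^*}\leq h^{\beta'}$ on $Z(h)$, for all $P$ and all other $m$. So at each point of $\bigcup_{h'\leq h}Z(h')$ some $P$ satisfies $|P_{m^*}(V(z)(s))|\leq Ch^{\beta'}$. This union contains the curve $(h')^\pi$, $h'\leq h$, and it is connected because every box meets the curve. Lemma~\ref{lem:roots} gives the claim.

\medskip\noindent(3) We let the rewards vary. Put $v_d=v$. For stopping probabilities $x$ on the levels below $k$, let $(x,y)$ be their extension by $yw(s)$ on $S_k$. We show by descending induction on $k$ that $v_{k-1}(x,r)=\lim_{y\downarrow0}v_k((x,y),r)$ exists for all $x$ and $r$, and that
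\begin{equation}
\label{eq:cauchy}
\norm{v_k((x,y),r)-v_k((x,y_0),r)}\leq\frac{C\norm r\,y_0^{1/K_k}}{\min x}\qquad(0<y\leq y_0\leq1).
\end{equation}
For $k=1$ we read $\min x$ as $1$. The estimate implies that the limit exists. Letting $y\downarrow0$ and summing over the levels then gives (3).

Assume that $v_k$ is defined. It inherits from $v$ homogeneity and the Lipschitz property in $r$, the bound $\norm{v_k}\leq\norm r$, and the modulus of continuity of Lemma~\ref{lem:coupling}.

First let $x\equiv1$. Fix $s$ and put $f(y,r)=v_k((1,y),r)(s)$. Replace each polynomial of Lemma~\ref{lem:poly} by its nonzero coefficient of lowest order in $z_d$, then in $z_{d-1}$, and so on down to $z_{k+1}$. After each step, the corresponding limit of values is a zero of one of the new polynomials. Indeed, some old polynomial vanishes along a sequence $z_j\downarrow0$, and we may divide it by its lowest power of $z_j$ before passing to the limit. Finally, take the nonzero coefficients of lowest order in $z_k=y$. We obtain finitely many nonzero homogeneous polynomials $R(r,\zeta)$ of degree at most $K_k$. Whenever $\norm r\leq3$, one of them satisfies
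\begin{equation}
\label{eq:R}
|R(r,f(y,r))|\leq Cy.
\end{equation}

For particular rewards, $R(r,\cdot)$ may be zero or very small. To get a bound uniform in $r$, we move $r$ together with $\zeta$. Choose $e\in\RR^S$ with $\norm e\leq\frac12$ and $R(e,1)\neq0$ for all $R$. This is possible because each $R(\cdot,1)$ is a nonzero polynomial. Let $\norm r\leq1$ and $\zeta_0=f(y_0,r)$. For $y\leq y_0$, define $\xi(y)$ as the solution of
\[
\xi=f(y,r+\xi e)-\zeta_0.
\]
The right side is a contraction in $\xi$ with ratio $\frac12$. Hence $\xi(y)$ is unique and continuous, $\xi(y_0)=0$, and
\[
\tfrac12|\xi(y)|\leq|f(y,r)-\zeta_0|\leq\tfrac32|\xi(y)|.
\]
In particular $|\xi(y)|\leq4$ and $\norm{r+\xi(y)e}\leq3$. By \eqref{eq:R}, one of the polynomials $\xi\mapsto R(r+\xi e,\zeta_0+\xi)$ has absolute value at most $Cy_0$ at $\xi(y)$. Its leading coefficient is $R(e,1)$, which depends on neither $r$ nor $y_0$. Lemma~\ref{lem:roots} gives $|\xi(y)|\leq Cy_0^{1/K_k}$. By homogeneity, this proves \eqref{eq:cauchy} for $x\equiv1$.

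For general $x$, apply Lemma~\ref{lem:freeze} with $F=S_1\cup\dots\cup S_{k-1}$ to the two games with parameters $y$ and $y_0$ on $S_k$ and common parameters $z_{k+1},\dots,z_d$. Let $z_d,\dots,z_{k+1}$ tend to $0$ in turn. All functions involved are $1$-Lipschitz in the rewards, so each limit is uniform on balls and the inequality is preserved. The case $x\equiv1$ now yields \eqref{eq:cauchy}.
\end{proof}

\section{Priority and graded mean-payoff games}
\label{sec:payoffs}

Along a play, the total weight collected at level $k$ before stage $n$ is
\[
N_k(n)=\sum_{i<n,\ s_i\in S_k}w(s_i).
\]
Let $k$ be the least level visited infinitely often. The \emph{priority mean payoff} of~\cite{GZ} is
\[
\upr=\limsup_n\frac1{N_k(n)}\sum_{i<n,\ s_i\in S_k}w(s_i)r(s_i).
\]

Here level $k$ decides the outcome however rarely it is visited. In a discounted game, on the other hand, level $k$ starts to matter only when $N_k(n)h^{\pi_k}$ is of order $1$. This suggests the \emph{clock}
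\[
T(n)=\max\bigl(1,N_1(n)^{1/\pi_1},\dots,N_d(n)^{1/\pi_d}\bigr),
\]
which tends to infinity on every play. Roughly speaking, $h=1/T(n)$ is the parameter of the discounted game that is about to stop at stage $n$. We weight stage $n$ by its stopping probability in that game, and define the \emph{graded mean payoff} as
\[
\ugr=\limsup_n\frac{\sum_{i<n}\kappa_i\,r(s_i)}{\sum_{i<n}\kappa_i},\qquad\kappa_i=w(s_i)\,T(i)^{-\pi(s_i)}.
\]
With one priority and unit weights this is the logarithmic mean of the rewards. For another example, take priorities $1$ and $2$, and a play that visits priority $1$ about $n^{1/3}$ times in the first $n$ stages. Then $\ugr$ ignores these visits, whereas $\upr$ ignores all others.

We also consider the pathwise limit $\ulim=\limsup_{t\uparrow1}u_{\lambda_t}$. It is measurable, since by Lemma~\ref{lem:coupling} it can be computed along rational $t$. The payoffs $\lpr$, $\lgr$ and $\llim$ are defined with $\liminf$ in place of $\limsup$.

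The rescaling that made $w\leq1$ changes only finitely many $\kappa_i$. After it we have
\begin{equation}
\label{eq:clock}
\pi_1\ln\frac{T(n+1)}{T(n)}\leq\kappa_n\leq1,\qquad\sum_{i<n}\kappa_i\leq C(1+\ln T(n)).
\end{equation}
Indeed, let $k=\ell(s_n)$. The first bound follows from $T(n+1)^{\pi_k}\leq T(n)^{\pi_k}(1+\kappa_n)$. The last follows by summing
\[
\kappa_n\leq\frac{3w(s_n)}{1+N_k(n+1)}\leq3\ln\frac{1+N_k(n+1)}{1+N_k(n)}.
\]
In particular $\sum_i\kappa_i=\infty$, so the rescaling changes none of the six payoffs. They are also prefix-independent. For the graded payoffs this holds because deleting a prefix multiplies the clock by a factor tending to $1$.

\section{From parametrized discounted games to their limit games}
\label{sec:main}

\subsection{The limit of a concurrent discounted game}

\begin{theorem}
\label{th:main}
Consider a finite concurrent arena with rewards $r$ and a discount parametrization $\lambda_t$. Let $v^1=\lim_{t\uparrow1}\val(u_{\lambda_t})$, and let $v^0$ be the renormalized limit \eqref{eq:limits}.
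\begin{enumerate}[(a)]
\item For all priorities, $\val(\lgr)=\val(\ugr)=v^0$. If every resonance is balanced, this vector equals $v^1$.
\item Suppose that the priorities are non-resonant or separated. Then $\lgr,\ugr,\llim,\ulim$ all have value $v^1$. For every $\varepsilon>0$, each player has a Blackwell $\varepsilon$-optimal strategy that is $\varepsilon$-optimal for all these payoffs.
\item If the priorities are separated, then $\lpr$ and $\upr$ can be added to the list in (b). For the canonical parametrization, moreover,
\[
\norm{\val(u_{\lambda_t})-\val(\upr)}=O\bigl((1-t)^\rho\bigr),\qquad\rho=\min_k\Bigl(\frac{\pi_k}{K_k}-\pi_{k-1}\Bigr),\quad\pi_0=0.
\]
\item Let $\varepsilon\geq0$, and let $u$ be any of the six payoffs for which $\val(u)=v^1$. Then every memoryless Blackwell $\varepsilon$-optimal strategy is $\varepsilon$-optimal for $u$.
\end{enumerate}
\end{theorem}

On a perfect information arena all $K_k$ equal $1$, so the priorities are always separated. Parts (c) and (d), with $\varepsilon=0$, then contain both parts of the main theorem of~\cite{GZ}. Our proof does not use that theorem.

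\subsection{Strategies with varying discount factors}

Following Mertens and Neyman~\cite{MN}, Max will play at each stage as if in a discounted game whose parameters depend on the past. Fix $v\in[0,1]^S$ and $0<\eta\leq\frac13$. Suppose that $z(n)\in(0,1]^d$ is determined by $s_0,\dots,s_n$. The strategy \emph{driven by $z$} plays at stage $n$ an optimal mixed action of $E_{s_n}(U_n)$, where $U_n=V(z(n))$. Put
\[
x_n=w(s_n)z_{\ell(s_n)}(n),\qquad X_n=\sum_{i<n}x_i,\qquad X=\lim_nX_n,\qquad e_n=r(s_n)-v(s_{n+1})+3\eta.
\]
Note that $|e_n|\leq2$.

\begin{lemma}
\label{lem:mart}
Suppose that on every play and for every $n$ we have $\norm{U_n-v}\leq\eta$ and
\begin{equation}
\label{eq:budget}
\sum_{i<n}\bigl(x_ie_i+\norm{U_{i+1}-U_i}\bigr)\leq(d+1)\eta+\eta X_n.
\end{equation}
Then the strategy driven by $z$ ensures, against every strategy of Min,
\begin{gather*}
\EE[X]\leq\frac1\eta+d+2,\qquad\EE\bigl[\liminf_nv(s_n)\bigr]\geq v(s_0)-(d+3)\eta,\\
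\EE\Bigl[\sum_i\mu_i\,v(s_{i+1})\Bigr]\geq v(s_0)-(d+3)\eta.
\end{gather*}
Here $\mu_i$ is given by \eqref{eq:disc} for an arbitrary fixed discount mapping.
\end{lemma}

\begin{proof}
Let $\mathcal F_n$ be generated by the play up to $s_n$. By \eqref{eq:shapley},
\[
U_n(s_n)\leq\EE\bigl[U_n(s_{n+1})+x_n\bigl(r(s_n)-U_n(s_{n+1})\bigr)\bigm|\mathcal F_n\bigr].
\]
Since $r(s_n)-U_n(s_{n+1})\leq e_n-2\eta$, the process
\[
Y_n=U_n(s_n)+\sum_{i<n}\bigl(x_ie_i+\norm{U_{i+1}-U_i}\bigr)-2\eta X_n
\]
is a submartingale with bounded increments. We have $Y_0\geq\max(0,v(s_0)-\eta)$, and by \eqref{eq:budget},
\[
Y_n\leq v(s_n)+(d+2)\eta-\eta X_n.
\]
Taking expectations gives the first claim. Since $Y_n$ is bounded above, it converges almost surely and $\EE[\lim Y_n]\geq Y_0$. This gives the second claim. For the third, $\Lambda_i$ is $\mathcal F_i$-measurable and decays geometrically, so
\[
\EE\Bigl[\sum_i\mu_iY_{i+1}\Bigr]=Y_0+\sum_i\EE\bigl[\Lambda_i(Y_{i+1}-Y_i)\bigr]\geq Y_0.\qedhere
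\]
\end{proof}

The parameters will come from the following deterministic lemma, a variant of the counter of~\cite{MN}. The lower barrier moves, which confines the output to a prescribed range. The output changes only in multiplicative jumps, which lets us work without bounds on the derivatives of $V$. Counters on a geometric scale were used in~\cite{HIN} to save memory.

\begin{lemma}
\label{lem:counter}
Let $0<\alpha<\min(\gamma,\frac14)$ and $0<\eta\leq1$, and let $H_0$ be sufficiently large in terms of these numbers. Consider sequences with $w_n\in[0,1]$, $|g_n|\leq2w_n$, and $H_n$ nondecreasing with $H_n\geq\sum_{i<n}w_i$. There is a rule computing $y_n$ from $g_0,\dots,g_{n-1}$ and $H_0,\dots,H_n$ such that, with $W_n=\sum_{i<n}w_iy_i$,
\begin{enumerate}[(i)]
\item $H_n^{-1-2\alpha}\leq y_n\leq H_n^{-1+2\alpha}$,
\item $\displaystyle\sum_{i<n}y_ig_i+\sum_{i<n,\ y_{i+1}\neq y_i}(y_i^\gamma+y_{i+1}^\gamma)\leq\eta+\eta W_n$,
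\item $\displaystyle\sum_{i<n}g_i\geq-4H_n^{1-\alpha^2}W_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f(c)=c^{-1-\alpha}$ and $\varphi(c)=\int_c^\infty f=c^{-\alpha}/\alpha$. Define the barrier and the counter by
\[
\cm_n=H_n^{1-\alpha},\qquad c_0=\cm_0,\qquad c_{n+1}=\max(c_n+g_n,\ \cm_{n+1}).
\]
Let $y_0=f(c_0)$. Keep $y_{n+1}=y_n$ if $|f(c_{n+1})-y_n|\leq\frac\eta8y_n$, and otherwise \emph{reset} $y_{n+1}=f(c_{n+1})$. Since $c_n\geq H_0^{1-\alpha}$, for large $H_0$ we have
\begin{equation}
\label{eq:lazy}
|f(c)-y_n|\leq\tfrac\eta4\,y_n\qquad\text{whenever }|c-c_n|\leq2.
\end{equation}

(i) By induction, $H_n^{1-\alpha}\leq c_n\leq\cm_n+2\sum_{i<n}w_i\leq3H_n$. So $\frac12(3H_n)^{-1-\alpha}\leq y_n\leq2H_n^{-1+\alpha^2}$, which suffices for large $H_0$.

(ii) Since $\varphi$ decreases, \eqref{eq:lazy} gives
\begin{equation}
\label{eq:pot}
\varphi(c_i)-\varphi(c_{i+1})\geq\int_{c_i}^{c_i+g_i}f\ \geq\ y_ig_i-\tfrac\eta2w_iy_i.
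\end{equation}
Hence the first sum in (ii) is at most $\varphi(c_0)+\frac\eta2W_n$. By \eqref{eq:pot}, $\varphi$ increases by at most $3w_iy_i$ in step $i$. So the total variation of $\varphi(c_0),\dots,\varphi(c_n)$ is at most $\varphi(c_0)+6W_n$.

Let $m<m'$ be consecutive reset times, counting $0$ as one. The larger of $y_m=f(c_m)$ and $y_{m'}=f(c_{m'})$, call it $\bar y$, is at least $1+\frac\eta8$ times the smaller. Put $\nu=\alpha/(1+\alpha)$, so that $\varphi=f^\nu/\alpha$. Then
\[
|\varphi(c_m)-\varphi(c_{m'})|\geq\frac{1-(1+\eta/8)^{-\nu}}{\alpha}\,\bar y^{\,\nu}.
\]
Now $\nu<\gamma$ and $\bar y\leq f(\cm_0)$. So for large $H_0$ the term $y_m^\gamma+y_{m'}^\gamma\leq2\bar y^{\,\gamma}$ is at most $\frac\eta{12}|\varphi(c_m)-\varphi(c_{m'})|$. The second sum in (ii) is therefore at most $\frac\eta{12}\varphi(c_0)+\frac\eta2W_n$. As $\varphi(c_0)\to0$ when $H_0\to\infty$, we obtain (ii).

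(iii) We claim that, for $i<n$,
\[
c_{i+1}-c_i-g_i\leq\cm_{i+1}-\cm_i+4H_n^{1-\alpha^2}w_iy_i.
\]
This is clear unless $c_{i+1}=\cm_{i+1}$ and $\cm_i-c_i-g_i>0$. In that case the latter number is at most $2w_i$, and $|\cm_i-c_i|\leq2$. By \eqref{eq:lazy}, $2y_i\geq f(\cm_i)\geq H_n^{-(1-\alpha^2)}$, which proves the claim. Summing over $i$, and using $c_0=\cm_0$ and $c_n\geq\cm_n$, gives (iii).
\end{proof}

For parts (b) and (c) we run one counter for each level. The last lemma describes a region in which these counters may move independently. Put $J_k=\{1,\dots,k\}$ if the priorities are separated, and $J_k=\{1,\dots,d\}$ otherwise.

\begin{lemma}
\label{lem:stable}
Suppose that the priorities are separated or non-resonant. There are $\gamma>0$, $\bar h\in(0,1)$ and $0<\alpha<\min(\gamma,\frac14)$ with the following property. Call $z$ \emph{admissible} if there are $h_1,\dots,h_d\in(0,\bar h]$ such that, for every $k$,
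\[
h_k\leq h_j\ \ (j\in J_k),\qquad h_k^{(1+2\alpha)\pi_k}\leq z_k\leq h_k^{(1-2\alpha)\pi_k}.
\]
Then $\norm{V(z)-v^1}\leq z_1^\gamma$ for admissible $z$. If admissible $z$ and $z'$ agree in the coordinates before $k$, then $\norm{V(z)-V(z')}\leq z_k^\gamma+(z'_k)^\gamma$.
\end{lemma}

\begin{proof}
In the separated case, choose $\alpha$ so small that
\[
q_j=\frac{(1-2\alpha)\pi_j}{(1+2\alpha)\pi_{j-1}}>K_j\qquad(2\leq j\leq d).
\]
An admissible $z$ satisfies $z_j\leq z_{j-1}^{q_j}$. So it is decreasing, and $z_j^{1/K_j}/z_{j-1}\leq z_j^{1/K_j-1/q_j}$. Let $2\gamma$ be the least of $1/K_1$ and these positive exponents. For small $\bar h$, Theorem~\ref{th:limits}(3) gives $\norm{V(z)-V_{k-1}(z_1,\dots,z_{k-1})}\leq z_k^\gamma$. Taking $z=h^\pi$ shows that $V_0=v^1$, and both claims follow.

Otherwise all $h_k$ equal one number $h$, and $z_k\geq h^{2\pi_d}$. Take $\alpha$ and $\beta$ from Theorem~\ref{th:limits}(2), and put $\gamma=\beta/(4\pi_d)$. For small $\bar h$ we get $\norm{V(z)-v^1}\leq z_k^\gamma$ for every $k$.

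In both cases, decreasing $\alpha$ only shrinks the admissible set, so we may arrange $\alpha<\min(\gamma,\frac14)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

It suffices to construct strategies with which Max guarantees the asserted value, up to $\varepsilon$, for the $\liminf$ payoffs and, in (b), for the discounted ones. Exchanging the players and replacing $r$ by $1-r$ then gives the dual guarantees for Min with the $\limsup$ payoffs. Together they identify the values and prove $\varepsilon$-optimality for both versions of each payoff. We take $\varepsilon\leq1$ and $\eta=\varepsilon/(d+8)$.

For a large $M$, put $T_M(n)=\max(M,T(n))$. On every play, $T_M(n)=T(n)$ for all large $n$.

\begin{proof}[Proof of (a)]
Let $v=v^0$. We let $h$ follow the clock, and choose $\theta$ with a single counter.

Fix $q>1$ with $q^{\pi_d}\leq1+\eta$, and let $h_n$ be the largest integer power of $1/q$ that does not exceed $1/T_M(n)$. Apply Lemma~\ref{lem:counter} with $\gamma=1/(2K)$, $\alpha=1/(8K)$ and
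\[
w_n=w(s_n)h_n^{\pi(s_n)},\qquad g_n=w_ne_n,\qquad H_n=\max\Bigl(H_0,\sum_{i<n}w_i\Bigr).
\]
Call its output $\theta_n$, and let Max use the strategy driven by $z(n)=\theta_nh_n^\pi$. Then $x_n=\theta_nw_n$ and $W_n=X_n$. Also $w_n\leq\kappa_n$ for all $n$, and $\kappa_n\leq(1+\eta)w_n$ for large $n$. By (i) and \eqref{eq:clock},
\[
\bigl(H_0+C(1+\ln(1/h_n))\bigr)^{-2}\leq\theta_n\leq H_0^{-1/2}.
\]
Thus $1/\theta_n$ is at most polylogarithmic in $1/h_n$, while $h_n\leq1/M$. Choose first $H_0$ and then $M$ large. Theorem~\ref{th:limits}(1) then gives
\[
\norm{U_n-v^{\theta_n}}\leq h_n^{\beta/2}\leq\theta_n,\qquad\norm{U_n-v^0}\leq\theta_n+C\theta_n^{1/K}\leq\theta_n^\gamma\leq\eta.
\]

If $\theta_{n+1}\neq\theta_n$, then $\norm{U_{n+1}-U_n}\leq\theta_n^\gamma+\theta_{n+1}^\gamma$. If only $h$ changes, then $\norm{U_{n+1}-U_n}\leq2h_n^{\beta/2}$. Since $h_n$ decreases through powers of $1/q$, the terms of the second kind sum to at most $\eta$ for large $M$. Together with (ii) this proves \eqref{eq:budget}, so Lemma~\ref{lem:mart} applies.

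In particular $X<\infty$ almost surely. Since $\sum_iw_i=\infty$, we have $H_n=\sum_{i<n}w_i$ for large $n$, and (iii) yields
\[
\liminf_n\frac{\sum_{i<n}w_ie_i}{\sum_{i<n}w_i}\geq0.
\]
So the lower limit of the $w_i$-weighted means of the rewards is at least $\liminf_nv(s_n)-3\eta$. Passing to the weights $\kappa_i$ loses at most $\eta$. Lemma~\ref{lem:mart} now gives $\EE[\lgr]\geq v^0(s_0)-(d+7)\eta$ against every strategy of Min. The last assertion of (a) is part of Theorem~\ref{th:limits}(1).
\end{proof}

\begin{proof}[Proof of (b)]
Let $v=v^1$, and take $\alpha$, $\gamma$ and $\bar h$ from Lemma~\ref{lem:stable}. Level $k$ uses the clock
\[
T^{(k)}(n)=\max\Bigl(M,\ \max_{j\in J_k}N_j(n)^{1/\pi_j}\Bigr)\leq T_M(n).
\]
For each $k$, apply Lemma~\ref{lem:counter} to
\[
w_n^k=w(s_n)\mathbf 1_{\{s_n\in S_k\}},\qquad g_n^k=w_n^ke_n,\qquad H_n^k=T^{(k)}(n)^{\pi_k},
\]
and call the output $z_k(n)$. This is allowed for large $M$, because $k\in J_k$. Max uses the strategy driven by $z$.

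For large $M$, property (i) shows that $z(n)$ is admissible, with $h_k=1/T^{(k)}(n)$, and hence that $\norm{U_n-v}\leq\eta$. When $z(n+1)\neq z(n)$, bound $\norm{U_{n+1}-U_n}$ by Lemma~\ref{lem:stable}, taking for $k$ the first coordinate that changes. Summing (ii) over the levels then gives \eqref{eq:budget}, so Lemma~\ref{lem:mart} applies. By (iii),
\begin{equation}
\label{eq:G}
G_k(n):=\sum_{i<n}g_i^k\ \geq\ -4X\,(H_n^k)^{1-\alpha^2}\ \geq\ -4X\,T_M(n)^{\pi_k(1-\alpha^2)}.
\end{equation}

\emph{Discounted payoffs.} Let $h\leq1/M$ and $x(s)=w(s)h^{\pi(s)}$, with $\Lambda_i$ and $\mu_i$ as in \eqref{eq:disc}. By the definition of $e_i$,
\[
u_{1-x}=\sum_i\mu_iv(s_{i+1})-3\eta+\sum_i\mu_ie_i.
\]
Since $\mu_i=x(s_i)\sum_{n\geq i}\mu_n$, the last sum equals $\sum_n\mu_n\sum_kh^{\pi_k}G_k(n+1)$.

Put $L_n=\sum_{i<n}x(s_i)$. Then $N_j(n)\leq L_nh^{-\pi_j}$ for all $j$, so $T_M(n)\leq(1+L_n)^{1/\pi_1}/h$. Hence \eqref{eq:G} gives
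\[
h^{\pi_k}G_k(n)\geq-4X\,h^{\alpha^2\pi_1}(1+L_n)^{\pi_d/\pi_1}.
\]
As $L_{n+1}\leq1+\ln(1/\Lambda_n)$ and $\mu_n=\Lambda_n-\Lambda_{n+1}$, we have
\[
\sum_n\mu_n(1+L_{n+1})^{\pi_d/\pi_1}\leq\int_0^1\bigl(2+\ln(1/y)\bigr)^{\pi_d/\pi_1}\,dy<\infty.
\]
Consequently,
\begin{equation}
\label{eq:abel}
u_{1-x}\geq\sum_i\mu_iv(s_{i+1})-3\eta-CXh^{\alpha^2\pi_1}.
\end{equation}
By Lemma~\ref{lem:mart}, $\EE[u_{1-x}]\geq v^1(s_0)-(d+6)\eta-o(1)$ as $h\downarrow0$, uniformly over the strategies of Min. The discounted values tend to $v^1$, so the strategy is Blackwell $\varepsilon$-optimal.

\emph{The pathwise limit.} On a fixed play, each $\mu_i$ tends to $0$ with $h$, while $\sum_i\mu_i=1$. So \eqref{eq:abel} gives $\llim\geq\liminf_nv(s_n)-3\eta$ whenever $X<\infty$. Lemma~\ref{lem:mart} turns this into the required guarantee.

\emph{The graded payoff.} Fix $k$ and put $R_i=T_M(i)^{\pi_k}$. By \eqref{eq:clock}, $R_i\leq R_{i+1}\leq CR_i$. Summation by parts and \eqref{eq:G} give
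\[
\sum_{i<n}\frac{g_i^k}{R_i}=\frac{G_k(n)}{R_n}+\sum_{i<n}\frac{R_{i+1}-R_i}{R_iR_{i+1}}\,G_k(i+1)\geq-4X\Bigl(1+C\int_1^\infty y^{-1-\alpha^2}dy\Bigr).
\]
Summing over $k$, we see that $\sum_{i<n}\kappa_ie_i$ is bounded below whenever $X<\infty$. Since $\sum_i\kappa_i=\infty$, it follows that $\lgr\geq\liminf_nv(s_n)-3\eta$ almost surely, and Lemma~\ref{lem:mart} concludes again.
\end{proof}

\begin{proof}[Proof of (c)]
We keep the strategy of (b), where now $J_k=\{1,\dots,k\}$. Consider a play with $X<\infty$, and let $k$ be the least level it visits infinitely often. The $N_j(n)$ with $j<k$ are bounded, so $H_n^k=N_k(n)$ for large $n$. The first inequality in \eqref{eq:G} gives $\liminf_nG_k(n)/N_k(n)\geq0$. Hence $\lpr\geq\liminf_nv(s_n)-3\eta$, and Lemma~\ref{lem:mart} gives the guarantee. The rate is Theorem~\ref{th:limits}(3) with $k=1$ and $z=h^\pi$.
\end{proof}

\begin{proof}[Proof of (d)]
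Let $\sigma$ be a memoryless Blackwell $\varepsilon$-optimal strategy of Max. Averaging the transitions over $\sigma$ gives an arena in which only Min has choices. Min can generate the same laws of state sequences there as against $\sigma$ in the original arena: it suffices to use the conditional law of $b_n$ given $s_0b_0\dots s_n$. The new arena has perfect information, so (b) and (c) apply to it. Therefore
\[
\inf_\tau\EE_s^{\sigma,\tau}[u]=\lim_{t\uparrow1}\ \inf_\tau\EE_s^{\sigma,\tau}[u_{\lambda_t}]\geq v^1(s)-\varepsilon=\val_s(u)-\varepsilon.
\]
The argument for Min is dual.
\end{proof}

\section{Limits that are not priority mean-payoff games}
\label{sec:examples}

The hypotheses of Theorem~\ref{th:main} are sufficient conditions, and a particular arena may satisfy the conclusions without them. We now show that the separation threshold is exact in the worst case, and that a resonance can destroy the conclusions. The arenas are variants of the Purgatory games of~\cite{HKM,HIM}.

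Let $m_1,\dots,m_n\geq2$. The states are $1,\dots,n$, a state $\top=n+1$ leading to state $1$, and an absorbing state $\bot$. There are no choices in $\top$ and $\bot$. In state $i\leq n$, Max and Min choose $a,b\in\{1,\dots,m_i\}$. The next state is $i+1$ if $a=b$, it is $1$ if $a<b$, and it is $\bot$ if $a>b$. The state $\top$ has reward $1$ and priority $\pi_1$. All other states have reward $0$ and priority $\pi_2>\pi_1$. We use unit weights and the canonical parametrization. Thus $K=K_2=m_1\cdots m_n$.

\begin{proposition}
\label{prop:table}
The values at $\top$ are as follows.
\[
\begin{array}{l|ccc}
 &\pi_2<K\pi_1&\pi_2=K\pi_1&\pi_2>K\pi_1\\\hline
\text{limit of the discounted values}&0&1/2&1\\
\text{graded mean payoff}&0&0&1\\
\text{priority mean payoff}&1&1&1
\end{array}
\]
\end{proposition}

\begin{proof}
Consider an $m\times m$ matrix with $D>0$ on the diagonal, $(1-q)D$ above it and $0$ below it, where $0<q<1$. The mixed actions proportional to $q^{a-1}$ and to $q^{m-b}$ are both equalizing. They show that the value is $(1-q)D/(1-q^m)$.

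Let $z$ be the stopping probability at $\top$, and $y<1$ the one elsewhere. Define $q_1=0$ and $q_{i+1}\in(0,1)$ by $1-q_{i+1}^{m_i}=(1-y)(1-q_i)$. By the formula above, \eqref{eq:shapley} is solved by
\[
v(\bot)=0,\qquad v(i)=\frac{1-q_{n+1}}{1-q_i}\,v(\top),\qquad v(\top)=\frac z{z+(1-z)q_{n+1}}.
\]
We have $q_2=y^{1/m_1}$, and by induction $q_{n+1}\sim y^{1/K}$ as $y\downarrow0$. Substitute $z=\theta h^{\pi_1}$ and $y=\theta h^{\pi_2}$. In the three cases, $v^\theta(\top)$ equals $0$, $\theta/(\theta+\theta^{1/K})$ and $1$. This gives the first row, and Theorem~\ref{th:main}(a) gives the second. The priority mean payoff depends only on the order of the priorities, so the third row follows from Theorem~\ref{th:main}(c) applied in the last column.
\end{proof}

In the last column $1-v(\top)\sim h^{\pi_2/K-\pi_1}$, so the corresponding term in the rate of Theorem~\ref{th:main}(c) cannot be improved. The priorities $\pi_1=K$ and $\pi_2=K+1$ are non-resonant and belong to the first column. There part (b) applies, yet the limit is as far as possible from the priority mean-payoff value.

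It remains to look at the resonance in the middle column. The proof uses an idea familiar from the Big Match~\cite{BF}: Min waits until Max has taken almost all the risk he will ever take.

\begin{proposition}
Let $n=1$ and $\pi_2=K\pi_1$, where $K=m_1\geq2$.
\begin{enumerate}[(1)]
\item Max has no Blackwell $\varepsilon$-optimal strategy for any $\varepsilon<\frac12$.
\item Consider also the variant with $r(\bot)=-4$. No prefix-independent payoff that depends only on the sequence of rewards, weights and priorities has value vector $\lim_{t\uparrow1}\val(u_{\lambda_t})$ in both arenas.
\end{enumerate}
\end{proposition}

\begin{proof}
The stopping probabilities are $z$ at $\top$ and $z^K$ elsewhere. Let $L>1$ and $q=z/L$. Let $\tau_z$ play $b$ with probability proportional to $q^{K-b}$. If Max plays $a=1$, the move leads to $\top$ with probability at most $q^{K-1}$. If he plays $a\geq2$, this probability is at most $1/q$ times that of moving to $\bot$.

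Let $p_\top$ and $p_\bot$ be the probabilities that the game stops in $\top$ and in $\bot$. Then $p_\top$ is $z$ times the expected number of visits to $\top$. The expected number of visits to state $1$ is at most $z^{-K}$. So, from state $1$ or $\top$, every strategy of Max satisfies against $\tau_z$
\begin{equation}
\label{eq:risk}
p_\top\leq z\bigl(1+q^{K-1}z^{-K}+p_\bot/q\bigr)\leq z+\frac1L+Lp_\bot.
\end{equation}

Now fix a strategy $\sigma$ of Max, the initial state $\top$, and $\rho>0$. In the game without stopping, take the supremum over the strategies of Min of the probability of reaching $\bot$. Choose $\tau^*$ and $N$ such that the probability of reaching $\bot$ by stage $N$ is within $\rho$ of this supremum. Whatever Min does after following $\tau^*$ for $N$ stages, $\bot$ is first reached after stage $N$ with probability at most $\rho$.

(1) Take $\rho=L^{-2}$, and let Min continue with $\tau_z$. By \eqref{eq:risk}, the expected discounted payoff is at most $(N+1)z+2/L$. Since $L$ is arbitrary, the amount guaranteed by $\sigma$ tends to $0$ as $t\uparrow1$, whereas the value tends to $\frac12$.

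(2) Suppose that such a payoff exists. Call it $u$ in the original arena and $u'$ in the variant. They agree on plays that avoid $\bot$. On the other plays $u=0$ and $u'=-4$, by prefix independence and the values at $\bot$. By \eqref{eq:risk} with $L=4$, the value of $u'$ at states $1$ and $\top$ is at most $\frac14$. Let Min follow $\tau^*$ for $N$ stages and then play $\rho$-optimally for $u'$. Then $\EE[u]\leq\frac14+\rho+4\rho$. Since $\sigma$ and $\rho$ were arbitrary, $\val_\top(u)\leq\frac14$. This contradicts the limit $\frac12$ in Proposition~\ref{prop:table}.
\end{proof}

So the failure of the plain limit at this resonance cannot be repaired by choosing another payoff of this kind. The renormalized limit is the value of the graded mean-payoff game on every finite arena.

\end{document}
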